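\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MDI}{\operatorname{MDI}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{The Exact Worst-Case Bias of MDI Feature Importance\\ for Trees of Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean Decrease Impurity (MDI) is the default feature importance of many Random Forest implementations, and it rewards features that carry no information about the response. Li et al.\ bounded the expected total MDI of such features by $Cd\log(np)/m$, uniformly over trees of depth $d$ and minimum leaf size $m$ grown on $n$ samples with $p$ features. We determine the first-order asymptotics of this quantity, including the constant and the dependence on depth. Let $K=\min\{2^d,\lfloor n/m\rfloor\}$. For independent features, a regression function bounded by $M$ and noise variance $\sigma^2$, the worst-case bias is
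\[
(2+o(1))\,\frac{M^2+\sigma^2}{n}\Big\{(K-1)\log p+\Big\lfloor\frac{K-1}{2}\Big\rfloor\log_+\frac{n}{Kmp}\Big\}
\]
under mild growth conditions. There is thus a phase transition at $n=Kmp$, beyond which half of the splits gain more from searching over thresholds than over features. The upper bounds are non-asymptotic. In sparse models at unrestricted depth, the constant is unaffected by dependence among the relevant features.
\end{abstract}

\section{Introduction}

Random Forests (RFs) \cite{Breiman2001} are often fitted in order to learn which features matter. The usual summary is MDI \cite{Breiman1984}, which credits each feature with the impurity removed by its splits. Because the same responses choose the splits and score them, noisy features also receive credit \cite{Strobl2007}. To read an MDI value, one therefore needs to know how much importance noise alone can produce.

Li, Wang, Basu, Kumbier and Yu \cite{Li2019} formalized this question. Let $G^*$ be the largest total MDI of the noisy features over all trees with depth at most $d$ and leaves of size at least $m$. Their Theorem 1 states that
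\begin{equation}\label{eq:old}
\E G^*\le C\,\frac{d\log(np)}{m}.
\end{equation}
It also gives the lower bound $\log p/(Cm)$ when the response is pure noise, the depth is unrestricted and $m\ge 36\log p+18\log n$. The two bounds differ by unbounded factors, and the lower bound says nothing about shallow trees.

In this paper we prove upper and lower bounds whose ratio tends to one. They cover the whole range from depth two to unrestricted depth, and they apply to binary classification as well as regression. The proofs also identify extremal trees. When features are plentiful, each split uses a new feature. When samples are plentiful, splits work in pairs on a common feature to cut out thin slabs.

\subsection{Related works}

Three lines of work are closest to ours, apart from \cite{Li2019}.
\begin{itemize}
\item \emph{Theory of MDI.} Population MDI is studied in \cite{Louppe2013,Scornet2023,Soonaye2026}, where independent noisy features have importance zero. Agarwal et al.\ \cite{Agarwal} express sample MDI as an $R^2$, using the orthogonal stumps of Klusowski and Tian \cite{KT}. Durst et al.\ \cite{Durst2026} quantify a bias due to correlation, for one split with response-independent thresholds.
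\item \emph{Uniform bounds over trees.} Wager and Walther \cite{WW} control all leaf means at the rate $\sqrt{\log n\log p/m}$ when each child keeps a fixed fraction of its parent. We borrow their idea of enclosing leaves between inner and outer rectangles. The oracle inequalities of \cite{CG,Xu2026} count tree partitions and have error terms of order $K\log(np)/n$ for $K$ leaves, without sharp constants.
\item \emph{One feature.} On Gaussian noise, the best single split removes about $2\sigma^2\log\log n$ from the residual sum of squares \cite{DE}, and the best interval removes about $2\sigma^2\log n$ \cite{SV}. Gao et al.\ \cite{GHZ} study the corresponding change in estimation rates between two and three pieces. Our slabs are a version of these intervals.
\end{itemize}
We know of no earlier result giving the leading constant of $\E G^*$ for trees with many features, or its transition in the depth.

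Several tools in the proofs are classical. Hellinger brackets for likelihood ratios come from Wong and Shen \cite{WS}. Bounding a maximized likelihood by a change of measure followed by chaining goes back to \cite{OH,CL}. The Gaussian comparison through a soft maximum follows \cite{Talagrand,Chatterjee}.

\subsection{Organization}

Section \ref{sec:bias} states the main theorem and outlines its proof. Section \ref{sec:threshold} gives a high-probability version and a threshold for MDI. Section \ref{sec:discussion} describes what remains open. The Appendix contains the proofs.

\section{The size of the feature selection bias of MDI}\label{sec:bias}

\subsection{Background and notations}

We observe i.i.d.\ copies $(\mathbf x_i,y_i)$, $i\le n$, of $(X,Y)\in[0,1]^p\times\mathbb R$. A node $t$ of a tree $T$ is a rectangle $R_t$ containing $N_t$ samples, with mean response $\bar y_t$. An inner node splits on feature $v(t)$ at threshold $z(t)$. The impurity of a node is the sample variance of its responses. Hence
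\[
\MDI(k,T)=\frac1n\sum_{t:\,v(t)=k}\ \sum_{c\text{ child of }t}N_c(\bar y_c-\bar y_t)^2 .
\]
The MDI of a forest is the average over its trees. We use the following linear form of MDI, which can be checked directly; see \cite{KT,Agarwal}.

\begin{fact}\label{fact:haar}
For an inner node $t$ with children $c,c'$, let $\psi_t=\sqrt{N_cN_{c'}/N_t}\,(\mathbf 1_c/N_c-\mathbf 1_{c'}/N_{c'})\in\mathbb R^n$, where $\mathbf 1_c$ indicates the samples in $c$. These vectors are orthonormal, orthogonal to constants, and constant on leaves. Moreover $\|\psi_t\|_\infty^2\le1/\min\{N_c,N_{c'}\}$ and $n\MDI(k,T)=\sum_{v(t)=k}\langle y,\psi_t\rangle^2$.
\end{fact}

\subsection{Finite sample bounds with the exact constant}

Let $S\subset[p]$ index the relevant features, and call the others noisy. We write $Y=U+\sigma\epsilon$ with $\sigma\ge0$ and make two assumptions.

\medskip
(A1) Each $X_k$ is uniform on $[0,1]$. The noisy features are mutually independent and are jointly independent of $(X_S,U)$.

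(A2) $|U|\le M$, and $\epsilon$ is standard Gaussian and independent of $(X,U)$.
\medskip

The model of \cite{Li2019} is the case $U=\phi(X_S)$. Binary classification, with the labels shifted to $\pm\frac12$, is the case $M=\frac12$, $\sigma=0$. We put $\nu=M^2+\sigma^2$ and assume $\nu>0$. We put $s=0$ if all features are mutually independent, and $s=|S|$ otherwise.

For $n\ge2m$ and $1\le d\le\infty$, let $\cT_n(m,d)$ be the set of trees with depth at most $d$ and at least $m$ samples in each leaf. The quantity of interest is
\[
G^*=\sup_{T\in\cT_n(m,d)}G_0(T),\qquad G_0(T)=\sum_{k\notin S}\MDI(k,T).
\]
With $\log_+x=\max\{\log x,0\}$, define
\begin{gather*}
K=\min\{2^d,\lfloor n/m\rfloor\},\qquad \rho=\frac n{Km},\qquad \Lambda=8+\log(p\rho),\\
H=(K-1)\log p+\Big\lfloor\frac{K-1}2\Big\rfloor\log_+\frac\rho p .
\end{gather*}
Thus $K$ is the largest possible number of leaves, and $\rho\ge1$ compares the average leaf of such a tree with the smallest leaf allowed. We have $H\le K\Lambda$, and $H\ge\frac K4\log(p\rho)$ when $K\ge3$. Throughout, $C$ is a universal constant that may change from line to line.

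\begin{theorem}\label{thm:main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For all values of the parameters,
\[
\E G^*\le\frac{2\nu}n\big\{(K-1)\log p+CK\log\big((s+1)\rho\Lambda\big)\big\}.
\]
\item[(ii)] If $s=0$ and $m\ge2$, then
\[
\E G^*\le\frac{2\nu}n\big\{H+CK\log\Lambda\big\}.
\]
For $s=0$ and $m=1$, this holds with $\Lambda$ replaced by $8+\log(np)$.
\item[(iii)] Along any sequence of problems with $|S|\le p/2$, $\nu/\Var(Y)$ bounded, $\Lambda\to\infty$ and $K\Lambda/n\to0$,
\[
\E G^*\ge\frac{2\Var(Y)}n\big\{H-o(K\Lambda)\big\}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} Pinsker's inequality bounds $nG_0(T)/(2\nu)$, to first order, by a log likelihood ratio. We group trees into cells, within which each leaf changes by at most a constant fraction of its probability. A cell behaves like a parametric model of dimension $O(K)$, so the leading term is the logarithm of the number of cells. A split normally contributes $\log p$ to it. A threshold contributes a further $\log\rho$ only if a later split on the same feature lies close to it, and that later split then has no choice of feature. This trade-off produces $H$. For the lower bound we construct $e^{H-o(\Lambda)}$ trees from nearly orthogonal splits when $K$ is fixed, and then place many such trees side by side.\qed

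\medskip
Since $H\ge\frac K4\log(p\rho)$ for $K\ge3$, the bounds match.

\begin{corollary}\label{cor:exact}
In the setting of Theorem \ref{thm:main}(iii), let $K\ge3$ and $\Var(Y)=\nu$. Suppose that (a) $\log((s+1)\rho)=o(\log p)$, or (b) $s=0$ and $m\ge2$, or (c) $s=0$ and $\log\log n=o(\Lambda)$. Then
\[
\E G^*=(2+o(1))\,\nu H/n .
\]
\end{corollary}

The condition $\Var(Y)=\nu$ holds for pure noise. It holds for $\phi=M\operatorname{sign}(X_1-\frac12)$, so the corollary gives the worst case over all $|\phi|\le M$. It also holds for \emph{every} binary classification problem with balanced classes. As the Gini index is twice the variance, the worst-case Gini importance of noise in such a problem is $(1+o(1))H/n$. When $K\to\infty$ the answer takes three forms.

\begin{center}
\begin{tabular}{lll}
\toprule
Binding constraint & Range & $\E G^*$ to first order\\
\midrule
leaf size & $n\le 2^dm$ & $2\nu\log p/m$\\
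depth, many features & $2^dm\le n\le 2^dmp$ & $2\nu\,2^d\log p/n$\\
depth, many samples & $n\ge2^dmp$ & $\nu\,2^d\log\big(np/(2^dm)\big)/n$\\
\bottomrule
\end{tabular}
\end{center}

So the bias roughly doubles with each added level until the leaf size binds, and further depth then has no first-order effect. In the first row $\rho<2$, and case (a) allows arbitrary dependence among $p^{o(1)}$ relevant features. With no restriction on dependence, parts (i) and (iii) still show that $\E G^*$ has order $\nu K\log(p\rho)/n$ in the setting of (iii) when $K\ge3$.

As an example, take pure noise with $d=3$, $m=5$ and $p\le n/40$. The right side of \eqref{eq:old} diverges as $n\to\infty$, whereas $\E G^*\sim\sigma^2(8\log p+6\log n)/n$.

\section{A threshold for MDI}\label{sec:threshold}

The upper bounds come from an exponential moment inequality.

\begin{proposition}\label{prop:mgf}
Assume (A1) and (A2). Let $A$ be the expression in braces in Theorem \ref{thm:main}(i), or the one in (ii) if $s=0$ and $m\ge2$. Then, for a suitable universal $C$,
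\[
\E\exp\Big\{\frac{nG^*}{2\nu(1+8/\Lambda)}\Big\}\le e^{A}.
\]
\end{proposition}

By Markov's inequality, with probability at least $1-\alpha$, every set of features whose total MDI exceeds
\begin{equation}\label{eq:threshold}
\frac{2\nu}{n}\Big(1+\frac8\Lambda\Big)\Big(A+\log\frac1\alpha\Big)
\end{equation}
contains a relevant feature. This holds simultaneously for all trees in $\cT_n(m,d)$, however they are grown. By convexity it also holds for a forest whose trees use subsamples of size $n$ drawn without replacement from a larger data set.

The leading constant in \eqref{eq:threshold} cannot be lowered. In cases (a) and (b) of Corollary \ref{cor:exact}, put $F=nG^*/(2\nu H)$. Proposition \ref{prop:mgf} gives $\E(F-1)_+\to0$, and the corollary gives $\E F\to1$. Hence $F\to1$ in $L^1$. With probability tending to one, some tree therefore gives the noisy features a total importance of $(1-o(1))$ times \eqref{eq:threshold}.

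\section{Discussion and future directions}\label{sec:discussion}

We have found the largest importance that a tree of given depth and leaf size can assign to noise, to first order.

\emph{Comparison to greedy trees.} As in \cite{Li2019}, the supremum runs over all trees. The upper bounds therefore apply to CART, but we do not claim that CART attains the lower bound.

\emph{Future directions.} For a particular model with $\Var(Y)<\nu$, our bounds place the constant between $2\Var(Y)$ and $2\nu$ without determining it. We also do not determine the constant when $K\Lambda$ is comparable to $n$, or for dependent relevant features outside case (a). The constant in the remainder is not explicit, so \eqref{eq:threshold} would need calibration in small samples. Bootstrap samples and noisy features that depend on relevant ones are not covered.

\section*{Appendix: Proofs}

The letters $t$, $\ell$ and $c$ range over inner nodes, leaves and non-root nodes respectively. We write $P(R)=\PP(X\in R)$. Restricting to rational thresholds does not change $G^*$. Almost surely, no feature has ties and every rational rectangle containing a sample has positive probability. So we consider only trees with rational thresholds and nodes of positive probability.

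For a child $c$ of $t$, put
\[
u_c=\frac{P(R_c)}{P(R_t)},\qquad \hat u_c=\frac{N_c}{N_t},\qquad \delta_c=\Big|\log\frac{\hat u_c}{u_c}\Big|,\qquad D=\sum_c\delta_c .
\]
Let $u_t^*$ and $N_t^*$ be the minima of $u_c$ and of $N_c$ over the two children of $t$.

We use two counting facts. The nodes with at least $x$ samples form a tree with at most $n/x$ leaves, and hence with at most $n/x$ branching nodes. So at most $n/x$ inner nodes have $N_t^*\ge x$. Integrating gives $\sum_t\log_+(KN_t^*/n)\le K$, and therefore
\begin{equation}\label{eq:light}
\sum_t\log(N_t^*/m)\le K\log\rho+K .
\end{equation}
Next, consider integer lists of a given length at most $K$. Then
\begin{equation}\label{eq:lists}
\#\Big\{a_i\ge0:\sum a_i\le x\Big\}\le\Big(e+\frac{ex}K\Big)^K,\qquad
\#\Big\{a_i\ge1:\sum\log a_i\le x\Big\}\le e^x\Big(e+\frac{2ex}K\Big)^K .
\end{equation}
The first bound is the usual binomial estimate. The second follows by first specifying the numbers $\lfloor\log_2a_i\rfloor$.

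The upper bounds are proved in three steps: a reduction to a likelihood ratio, a bound on one cell, and a count of the cells.

\subsection*{From MDI to a likelihood ratio}

Fix $0<\eta\le1/8$. Given the data, draw independent signs $\xi_i\in\{\pm1\}$ with means $(1-\eta)U_i/M$, or with mean zero if $M=0$. Then the noisy features are independent of $(X_S,\xi)$, the variable $\epsilon$ is independent of $(X,\xi)$, and
\begin{equation}\label{eq:signs}
\PP(\xi=\omega\mid X)\ge\eta/2\qquad(\omega=\pm1).
\end{equation}
The modified response $M\xi_i/(1-\eta)+\sigma\epsilon_i$ has conditional mean $y_i$. By Fact \ref{fact:haar}, $G^*$ is convex in the response vector, and so is $e^{aG^*}$ for $a>0$. By Jensen's inequality it suffices to prove the upper bounds for the modified responses.

Let $N_{c\omega}$ count the samples in node $c$ with sign $\omega$, and let $P_{c\omega}=\PP(X\in R_c,\xi=\omega)$. Let $\bar\epsilon_\ell$ be the mean of the $\epsilon_i$ in leaf $\ell$, taken as zero if the leaf is empty. Define
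\begin{gather*}
I_t=\sum_{c\text{ child of }t}\sum_\omega N_{c\omega}\log\frac{N_{c\omega}N_t}{N_cN_{t\omega}},\qquad
V_T=\sum_{v(t)\notin S}I_t+\frac12\sum_\ell N_\ell\bar\epsilon_\ell^{\,2},\\
Z_T=\sum_{\ell,\omega}N_{\ell\omega}\log\frac{N_{\ell\omega}}{nP_{\ell\omega}}+\frac12\sum_\ell N_\ell\bar\epsilon_\ell^{\,2}.
\end{gather*}

\begin{lemma}\label{lem:lr}
For $T\in\cT_n(m,d)$ and the modified responses,
\begin{enumerate}
\item[(a)] $nG_0(T)\le2\nu(1-\eta)^{-2}V_T$ and $V_T\le Z_T$;
\item[(b)] $Z_T\ge V_T+\min\{m,2\}\,\big(D-2K\log(2e/\eta)\big)$;
\item[(c)] $Z_T\ge\frac m3\sum_c\min\{\delta_c,\delta_c^2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pinsker's inequality, applied in each child of $t$, gives $\langle\xi,\psi_t\rangle^2=\sum_cN_c(\bar\xi_c-\bar\xi_t)^2\le2I_t$. Bessel's inequality gives $\sum_t\langle\epsilon,\psi_t\rangle^2\le\sum_\ell N_\ell\bar\epsilon_\ell^{\,2}$. The triangle and Cauchy--Schwarz inequalities now give the first claim of (a).

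Let $\chi(x)=\log x-1+1/x\ge0$. Elementary calculus shows that $\chi(e^a)\ge|a|-1$ and $\chi(e^a)\ge\frac13\min\{|a|,a^2\}$. Apply the chain rule for relative entropy, first to the sign and then to the successive splits. It shows that the first sum in $Z_T$ is at least $\sum_tL_t$, where
\[
L_t=\sum_{c\text{ child of }t}\sum_\omega N_{c\omega}\log\frac{N_{c\omega}}{N_{t\omega}u_{c\omega}},\qquad u_{c\omega}=\frac{P_{c\omega}}{P_{t\omega}} .
\]
If $v(t)\notin S$, then $u_{c\omega}=u_c$. Thus $L_t=I_t+\sum_cN_c\chi(\hat u_c/u_c)$, the sum being over the children of $t$.

If $v(t)\in S$, the log-sum inequality gives $L_t\ge\sum_cN_c\chi(\hat u_c/\tilde u_c)$, where $\tilde u_c=\sum_\omega N_{t\omega}u_{c\omega}/N_t$. By \eqref{eq:signs}, $\tilde u_c/u_c\in[\eta/2,2/\eta]$. Summing over $t$ gives $V_T\le Z_T$ and (b).

Finally, discard the signs and apply the chain rule again. This gives $Z_T\ge\sum_cN_c\chi(\hat u_c/u_c)$, which implies (c).
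\end{proof}

\subsection*{The likelihood ratio on one cell}

A \emph{cell} is a set of trees of a common shape, with at most $K$ leaves, that has the following property. For every integer $J\ge1$ it can be divided into at most $J^K$ parts such that, for every leaf $\ell$,
\begin{equation}\label{eq:cell}
P\Big(\bigcup R_\ell\setminus\bigcap R_\ell\Big)\le\frac1J\inf P(R_\ell).
\end{equation}
The union, intersection and infimum are over the trees of one part. Cells do not depend on the data. Let $\pi_\ell$ be the infimum of $P(R_\ell)$ over the whole cell. The case $J=1$ shows that $\pi_\ell\le P(R_\ell)\le2\pi_\ell$ throughout the cell.

We need two published inequalities. Let $W_i$ be i.i.d., and let $\mathcal F$ be a pointwise separable class of functions with values in $[0,1]$ and $\E f^2<\gamma^2$. Put $\Xi=\sup_f|\sum_{i\le n}(f(W_i)-\E f)|$ and $\mathcal J=\int_0^\gamma\sqrt{1+\log N_{[\,]}(x)}\,dx$, where $N_{[\,]}$ is the $L^2$ bracketing number. Then
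\begin{equation}\label{eq:emp}
\E\Xi\le C\big(\sqrt n\,\mathcal J+\mathcal J^2/\gamma^2\big),\qquad
\log\E e^{\Xi}\le\E\Xi+(e-2)(n\gamma^2+2\E\Xi).
\end{equation}
The first is \cite[Lemma 3.4.2]{VW}, and the second is Bousquet's inequality \cite{Bousquet}.

\begin{lemma}\label{lem:onecell}
For every cell $\mathcal C$, $\ \E\sup_{T\in\mathcal C}e^{(1-\eta)Z_T}\le\eta^{-CK}$.
\end{lemma}

\begin{proof}
Put $\beta=1-\eta$ and $W_i=(\mathbf x_i,\xi_i,\epsilon_i)$. Let $\mathcal G$ consist of the functions
\[
g(x,\omega,\epsilon)=\alpha_{\ell\omega}^2\exp(\theta_\ell\epsilon-\theta_\ell^2/2)\quad\text{for }x\in R_\ell,
\]
with $T\in\mathcal C$, $\alpha_{\ell\omega}\ge0$, $\theta_\ell\in\mathbb R$ and $\E g=1$. The choice $\alpha_{\ell\omega}^2=N_{\ell\omega}/(nP_{\ell\omega})$, $\theta_\ell=\bar\epsilon_\ell$ gives $\prod_ig(W_i)=e^{Z_T}$. So it suffices to bound $\E\sup_{\mathcal G}\prod_ig(W_i)^\beta$.

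\emph{Step 1: the mean of $g^\beta$.} Define
\[
r_\ell^2=\sum_\omega\big\{(\alpha_{\ell\omega}-1)^2+2\alpha_{\ell\omega}(1-e^{-\theta_\ell^2/8})\big\},\qquad r(g)^2=\sum_\ell\pi_\ell r_\ell^2 .
\]
The term in braces is the conditional mean of $(\sqrt g-1)^2$ given the leaf and the sign. By \eqref{eq:signs}, $2-2\E\sqrt g\ge\eta\,r(g)^2/2$. Since $g^\beta\le2\eta\sqrt g+(1-2\eta)g$, we get
\begin{equation}\label{eq:margin}
\E g^\beta\le1-\eta^2r(g)^2/2 .
\end{equation}

\emph{Step 2: brackets.} We claim that, for $r>0$ and $0<\tau\le1$, the class $\{g^{\beta/2}:r(g)\le r\}$ is covered by $(\eta\tau)^{-CK}$ brackets of $L^2$ width at most $\tau r$.

The integers $k_\ell=\lceil K\pi_\ell r_\ell^2/r^2\rceil$ have sum at most $2K$, so they can be chosen in at most $C^K$ ways. Fix them and put $\bar r_\ell^2=k_\ell r^2/(K\pi_\ell)$. Then $r_\ell\le\bar r_\ell$ and $\sum_\ell\pi_\ell\bar r_\ell^2\le2r^2$. Moreover,
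\begin{equation}\label{eq:box}
|\alpha_{\ell\omega}^\beta-1|\le\bar r_\ell,\qquad|\arctan\theta_\ell|\le C\bar r_\ell/(1+\bar r_\ell).
\end{equation}
The second bound is trivial if $\bar r_\ell>\frac12$. Otherwise $\alpha_{\ell\omega}\ge\frac12$, so $2(1-e^{-\theta_\ell^2/8})\le\bar r_\ell^2$, which gives it.

On leaf $\ell$ we have $g^{\beta/2}=\alpha_{\ell\omega}^\beta\,e^{\beta\epsilon^2/4}e^{-\beta(\theta_\ell-\epsilon)^2/4}$. Put $\Phi=(1+\epsilon^2)e^{\beta\epsilon^2/4}$, so that $\E\Phi^2\le C\eta^{-5/2}$. On the box \eqref{eq:box}, the derivative of $g^{\beta/2}$ in $\alpha_{\ell\omega}^\beta$ is at most $\Phi$. Its derivative in $\arctan\theta_\ell$ is at most $C(1+\bar r_\ell)\Phi$ in absolute value, because $1+\theta^2\le2(1+\epsilon^2)(1+(\theta-\epsilon)^2)$. Hence $|g^{\beta/2}-1|\le C\bar r_\ell\Phi$. If the box is cut into $J^3$ equal boxes, $g^{\beta/2}$ varies by at most $C\bar r_\ell\Phi/J$ on each.

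Fix one small box for each leaf, and one part of $\mathcal C$ satisfying \eqref{eq:cell} with $J^2$ in place of $J$. Take the pointwise infimum and supremum of the corresponding functions as a bracket. On $\bigcap R_\ell$ its width is at most $C\bar r_\ell\Phi/J$. At a point $x$ in none of these intersections, its width is at most $C\Phi\max\{\bar r_\ell:x\in\bigcup R_\ell\setminus\bigcap R_\ell\}$. Its squared $L^2$ width is therefore at most $C\eta^{-5/2}r^2/J^2$. There are at most $C^KJ^{5K}$ such brackets, and $J=\lceil C\eta^{-5/4}/\tau\rceil$ proves the claim.

\emph{Step 3: one bracket.} Fix one bracket from Step 2, with upper function $b$, and let $0\le\kappa\le1$. Consider the functions $q=g^\beta$ with $r(g)\le r$, $\E q\le1-\kappa$ and $\sqrt q$ in this bracket. We show that
\begin{equation}\label{eq:onebracket}
\log\E\sup_q\prod_iq(W_i)\le-\frac{n\kappa}2+Cn\tau^2r^2+CK\log\frac1{\eta\tau}.
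\end{equation}
Let $\zeta=\E b^2$. If $\zeta\le\frac12$, the bound $q\le b^2$ suffices.

Otherwise let $\E'$ denote expectation when the $W_i$ are i.i.d.\ with density $b^2/\zeta$ relative to their original law. Put $f_q=1-q/b^2\in[0,1]$, and define $\Xi$ for this class under $\E'$. Since $1-f\le e^{-f}$,
\[
\E\sup_q\prod_iq(W_i)=\zeta^n\,\E'\sup_q\prod_i\big(1-f_q(W_i)\big)\le\E'e^{\Xi}\cdot\sup_qe^{n(\log\zeta-\E'f_q)} .
\]
Here $\E'f_q=(\zeta-\E q)/\zeta$. Using $\log\zeta\le\zeta-1$ and $\E q\le\min\{1,\zeta\}$, we find
\[
\log\zeta-\E'f_q\le\E q-1+\frac{(\zeta-\E q)^2}\zeta\le-\kappa+4\big(\sqrt\zeta-\sqrt{\E q}\big)^2\le-\kappa+4\tau^2r^2 .
\]
For functions $0\le a,a'\le b$ we have $\E'(a^2/b^2-a'^2/b^2)^2\le8\,\E(a-a')^2$. Thus $\E'f_q^2<\gamma^2$ with $\gamma=3\tau r$. Truncating the brackets of Step 2 to $[0,b]$ also gives $N_{[\,]}(3\tau'r)\le(\eta\tau')^{-CK}$ for $\{f_q\}$ and all $\tau'\le1$. Hence $\mathcal J^2\le C\gamma^2K\log(1/(\eta\tau))$, and \eqref{eq:emp} yields \eqref{eq:onebracket}.

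\emph{Step 4: summation.} Divide $\mathcal G$ into the set $\{nr(g)^2\le1\}$ and the shells $\{4^{j-1}<nr(g)^2\le4^j\}$, $j\ge1$. On the first set take $r^2=1/n$ and $\kappa=0$. On a nonempty shell take $r^2=4^j/n$ and $\kappa=\eta^2r^2/8$, as \eqref{eq:margin} permits. Let $\tau$ be a small universal multiple of $\eta$. Summing over brackets and shells gives at most
\[
\eta^{-CK}\Big(1+\sum_{j\ge1}e^{-\eta^24^j/32}\Big)\le\eta^{-C'K}.\qedhere
\]
\end{proof}

\subsection*{Counting cells}

This part is deterministic. A \emph{counted tree} is a tree of depth at most $d$ together with integers $N_\ell\ge m$ summing to $n$. These integers determine all $N_t$, $\delta_c$ and $D$.

Divide the features into \emph{groups}. If $s>0$, the set $S$ is one group. Every other feature is a group by itself. Different groups are independent, so $P(R)=\prod_BP(R^B)$ for every rectangle $R$, where $R^B$ imposes only the constraints of $R$ on the group $B$.

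A strict ancestor $t$ of $c$ is a \emph{face} of $c$ if no later split on the path to $c$ bounds feature $v(t)$ from the same side. The rectangle $R_c$ is the intersection of the half-spaces of its faces. A node has at most two faces per feature, and hence at most $2(s+1)$ per group. A face of $c$ is also a face of every node between itself and $c$.

For a face $t$ of $c$ with $v(t)\in B$, put $u(t,c)=P(R_c^B)/P(R_t^B)$. This is the product of $u_e$ over the nodes $e$ after $t$ on the path to $c$ whose parent splits in $B$. Define $\hat u(t,c)$ as the same product of the $\hat u_e$.

We will choose positive integers $Q_t$, called resolutions, such that
\begin{equation}\label{eq:star}
\sum_{t\text{ face of }c}\frac1{Q_t\,u(t,c)}\le\frac18\qquad\text{for every }c .
\end{equation}
Given these, define outer rectangles from the root down, starting with $[0,1]^p$. At a node $t$ with outer rectangle $\bar R_t$, cut $[0,1]$ into $Q_t$ consecutive intervals at the quantiles of $X_{v(t)}$ given $X\in\bar R_t$. Let $\Gamma_t$ be the interval containing $z(t)$. For each child $c$, obtain $\bar R_c$ by cutting $\bar R_t$ at the endpoint of $\Gamma_t$ that makes $\bar R_c$ larger.

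Let $i_t$ be the rank of $\Gamma_t$ among the $Q_t$ intervals, counted from the end that gives the smaller rank. The \emph{label} of the tree consists of its shape, its features, the $Q_t$, the $i_t$ and these ends. It determines every $\Gamma_t$ and $\bar R_c$.

\begin{lemma}\label{lem:label}
The trees that satisfy \eqref{eq:star} and have a given label form a cell. Moreover $i_t\le2Q_tu_t^*$.
\end{lemma}

\begin{proof}
Cut each $\Gamma_t$ into $J$ intervals of equal conditional probability, and let $\Gamma'_t$ be the one containing $z(t)$. This divides the trees into at most $J^K$ parts. Let $R_c^-$ be the intersection of the half-spaces of the faces of $c$, each moved inward to an endpoint of $\Gamma'_t$. Let $R_c^+$ be the intersection of $\bar R_c$ with the same half-spaces moved outward. Then $R_c^-\subset R_c\subset R_c^+$ throughout a part, up to null sets. For $J=1$ we have $R_c^+=\bar R_c$.

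Fix a tree in the part and a node $c$. Assume inductively that $P(\bar R_t^B)\le2P(R_t^B)$ for all strict ancestors $t$ of $c$ and all $B$. Let $\kappa_B$ be the contribution of the group $B$ to \eqref{eq:star}. A point of $R_c^{+,B}\setminus R_c^{-,B}$ lies in $\bar R_t^B\cap\{x_{v(t)}\in\Gamma'_t\}$ for some face $t$ with $v(t)\in B$. Therefore
\[
P(R_c^{+,B}\setminus R_c^{-,B})\le\sum_{t\text{ face of }c,\ v(t)\in B}\frac{2P(R_t^B)}{JQ_t}=\frac{2\kappa_B}JP(R_c^B).
\]
The case $J=1$ completes the induction. Multiplying over groups gives
\[
P(R_c^+)\le e^{1/(4J)}P(R_c),\qquad P(R_c^-)\ge\Big(1-\frac1{4J}\Big)P(R_c),
\]
and \eqref{eq:cell} follows. Finally, the rank of $\Gamma_t$ counted from the side of a child $c$ equals $Q_tP(\bar R_c)/P(\bar R_t)\le2Q_tu_c$.
\end{proof}

\begin{lemma}\label{lem:count}
For $\Delta\ge0$, the counted trees with $D\le\Delta$ can be covered by $\mathcal N(\Delta)$ cells, where
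\begin{enumerate}
\item[(a)] $\log\mathcal N(\Delta)\le(K-1)\log p+CK\log(2(s+1)\rho)+C_0(s+1)\Delta$ for a universal $C_0\ge1$;
\item[(b)] $\log\mathcal N(\Delta)\le H+\Delta+CK\log(\Lambda+\Delta/K)$ if $s=0$ and $K=2^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we choose resolutions satisfying \eqref{eq:star} and count labels. The shape and the ends can be chosen in at most $8^K$ ways.

\emph{(a) Resolutions.} Let $a_t$ be the sum of $m/N_{t'}$ over $t'=t$ and the ancestors $t'$ of $t$. The subtree at $t'$ has fewer than $N_{t'}/m$ inner nodes, so $\sum_ta_t\le K$. Along any path from the root,
\begin{equation}\label{eq:path}
\sum_t\frac m{N_t}e^{-a_t}\le\int_0^\infty e^{-a}\,da=1 .
\end{equation}
Let $D_t$ be the sum of $\delta_e$ over all nodes $e$ that have $t$ as a face and whose parent splits in the group of $v(t)$. Then $\sum_tD_t\le2(s+1)D$, and $u(t,c)\ge e^{-D_t}\hat u(t,c)$. Put
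\[
k_t=\sum_{\ell\text{ below }t}\lceil N_\ell/m\rceil\in\Big[\frac{N_t}m,\frac{2N_t}m\Big],\qquad
j_t=\big\lceil\log_2\big(24(s+1)e^{a_t+D_t}\big)\big\rceil,\qquad Q_t=k_t2^{j_t}.
\]

To check \eqref{eq:star}, mark each non-root node $e$ on the path to $c$ independently with probability $1-\hat u_e$. Say that $e$ has type $B$ if its parent splits in $B$. For a face $t$ with $v(t)\in B$, the number
\[
\frac{N_c}{N_t\hat u(t,c)}-\frac{N_c}{N_t}
\]
is the probability that some node after $t$ is marked and all marked nodes after $t$ have type $B$. On that event the last marked node has type $B$. These events are therefore disjoint for different groups, and the numbers sum to at most $2(s+1)$ over the faces of $c$. Since $m\le N_c$, \eqref{eq:path} gives
\[
\sum_{t\text{ face of }c}\frac{m\,e^{-a_t}}{N_t\hat u(t,c)}\le2(s+1)+1\le3(s+1).
\]
This proves \eqref{eq:star}.

\emph{(a) Labels.} The features can be chosen in at most $p^{K-1}$ ways. The integers $\lceil N_\ell/m\rceil$ have sum at most $2K\rho$, so they can be chosen in at most $(C\rho)^K$ ways. By Lemma \ref{lem:label}, $i_t\le4\cdot2^{j_t}e^{\delta_c}N_t^*/m$, where $c$ is the child with fewer samples. By \eqref{eq:light}, both $\sum_tj_t$ and $\sum_t\log i_t$ are at most $CK\log(2(s+1)\rho)+C(s+1)\Delta$. Now \eqref{eq:lists} proves (a).

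\emph{(b) Resolutions.} Let $h_t\ge1$ be $d$ minus the depth of $t$. There are at most $K2^{-h}$ nodes with $h_t=h$, and together they hold at most $n$ samples. By concavity of $\log(1+x)$,
\begin{equation}\label{eq:levels}
\sum_th_t\le2K,\qquad\sum_t\log_+\frac{KN_t}n\le K\sum_{h\ge1}2^{-h}\log(1+2^h)\le CK .
\end{equation}
Let $w_t$ be the width of $R_t$ in direction $v(t)$. Call the child with $u_c=u_t^*$ \emph{narrow}, taking the left child in case of a tie. Its width in that direction is $b_t=w_tu_t^*$. If the narrow child has a second face $t'$ on feature $v(t)$, we say that $t$ is \emph{anchored} at $t'$. A node is anchored at no more than one node.

Let $b'_t$ be the minimum of $b_t$ and of the $b_{t''}$ over all $t''$ anchored at $t$. Let $Q_t$ be the least power of two that is at least $8\cdot4^{h_t}w_t/b'_t$.

Suppose $t$ is a face of $c$, and follow the width in direction $v(t)$ along the path to $c$. After the split at $t$ it is at least $b'_t$. Each later split on $v(t)$ either keeps at least half of the width, or is anchored at $t$ and leaves a width of at least $b'_t$. Thus $u(t,c)\ge2^{-h_t}b'_t/w_t$. The sum in \eqref{eq:star} is then at most $\frac18\sum_{h\ge1}2^{-h}$, as required.

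\emph{(b) Chains.} Whenever $b'_t<b_t$, link $t$ to one node that is anchored at $t$ and attains $b'_t$. Each node has at most one incoming and one outgoing link. The links therefore form $j$ disjoint chains, each with at least two nodes and with a common feature. In particular $j\le\lfloor(K-1)/2\rfloor$.

Along a chain $t_1,\dots,t_r$, the sum of $\log(b_t/b'_t)$ telescopes to $\log(b_{t_1}/b_{t_r})$. Both children of $t_1$ have width at least $b_{t_1}$. Hence $b_{t_1}/b_{t_r}\le\prod_eu_e^{-1}$, where $e$ runs over the nodes on the path to the narrow child of $t_r$ whose parent is strictly below $t_1$ and splits on $v(t_1)$. The nodes $e$ that are not narrow contribute at most $2^{h_{t_1}}$. The narrow ones contribute at most $(N_{t_1}/m)\exp(\sum\delta_e)$, the sum being over those nodes.

The parent of each such narrow $e$ is anchored at a member of the chain. Indeed, either the parent is some $t_i$ with $i\ge2$, or it lies strictly between some $t_i$ and $t_{i+1}$, in which case $t_i$ is a face of $e$. Consequently no $\delta_e$ is used by two chains. Since $\log(N_{t_1}/m)\le\log\rho+\log_+(KN_{t_1}/n)$, \eqref{eq:levels} gives
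\[
\sum_t\log(b_t/b'_t)\le j\log\rho+\Delta+CK .
\]

\emph{(b) Labels.} We have $i_t\le2Q_tu_t^*\le32\cdot4^{h_t}b_t/b'_t$. Also $\sum_t\log(1/u_t^*)\le\Delta+\sum_t\log(N_t/m)$. Therefore
\[
\sum_t\log i_t\le j\log\rho+\Delta+CK,\qquad\sum_t\log_2Q_t\le C(K\Lambda+\Delta).
\]
Given the shape, the links can be chosen in at most $\prod_t2^{h_t}\le4^K$ ways. Given the links, the features can be chosen in at most $p^{K-1-j}$ ways. By \eqref{eq:lists}, the ranks and resolutions can be chosen in at most $\rho^je^{\Delta}(\Lambda+\Delta/K)^{CK}$ ways. Finally $p^{K-1-j}\rho^j\le e^H$, which proves (b).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:mgf} and of the upper bounds in Theorem \ref{thm:main}}

Take $\eta=1/\Lambda$ and let $V^*=\sup_{T\in\cT_n(m,d)}V_T$. We have $(1-2\eta)(1-\eta)^2\ge1-4\eta\ge(1+8\eta)^{-1}$. By Lemma \ref{lem:lr}(a), Proposition \ref{prop:mgf} follows from
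\begin{equation}\label{eq:goal}
\E e^{(1-2\eta)V^*}\le e^A .
\end{equation}
Jensen's inequality then gives Theorem \ref{thm:main}(i), and (ii) for $m\ge2$. The factor $1+8/\Lambda$ is absorbed in the remainder because $H\le K\Lambda$. Put $\lambda=2C_0(s+1)$.

\emph{Part (i) when $m\ge3\lambda^2\Lambda$.} By Lemma \ref{lem:lr}(c), $\eta Z_T\ge\lambda^2\sum_c\min\{\delta_c,\delta_c^2\}\ge\lambda D-2K$. A tree with $i\le\lambda D<i+1$ thus satisfies $(1-2\eta)V_T\le(1-\eta)Z_T-i+2K$. By Lemma \ref{lem:onecell},
\[
\E e^{(1-2\eta)V^*}\le\Lambda^{CK}\sum_{i\ge0}e^{-i}\,\mathcal N\big((i+1)/\lambda\big).
\]
In Lemma \ref{lem:count}(a) the term involving $\Delta$ equals $(i+1)/2$. The series converges, and \eqref{eq:goal} follows.

\emph{Part (i) when $m<3\lambda^2\Lambda$.} Here a union bound suffices. The shape, the features and the counts $N_\ell$ determine which samples lie in each node. There are at most $p^{K-1}(Cn/K)^K$ such specifications. Fix one. Condition on all $(\mathbf x_{i,S},\xi_i)$, and reveal the sample sets of the nodes one split at a time, from the root down.

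Suppose the next split is at $t$ and uses a noisy feature. Permuting the vectors of noisy features among the samples in $t$ preserves their joint law and everything revealed so far. Hence the left child is conditionally a uniformly random subset of $t$ of the prescribed size.

With $\mathsf h$ the binary entropy, $\binom Nk\le e^{N\mathsf h(k/N)}$, and $\binom Nk\ge e^{N\mathsf h(k/N)}/\sqrt{8k}$ for $0<k<N$ \cite[Lemma 17.5.1]{CT}. So each of the at most $N_t^*+1$ possible tables $(N_{c\omega})$ has conditional probability at most $\sqrt{8N_t^*}\,e^{-I_t}$. The conditional mean of $e^{I_t}$ is thus at most $6(N_t^*)^2$.

Given all features and signs, $\sum_\ell N_\ell\bar\epsilon_\ell^{\,2}$ is chi-squared with at most $K$ degrees of freedom. Using \eqref{eq:light}, we obtain
\[
\log\E e^{(1-2\eta)V^*}\le(K-1)\log p+CK\log(\Lambda n/K).
\]
Since $n/K=m\rho\le C(s+1)^2\Lambda\rho$, this proves \eqref{eq:goal}.

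\emph{Part (ii) when $m\ge2$.} If $K<2^d$, then $\rho<2$ and the claim follows from part (i), for every $m$. So assume $K=2^d$. We have $2(1-\eta)\ge\frac32$. By Lemma \ref{lem:lr}(b), a tree with $i\le D<i+1$ satisfies
\[
(1-\eta)V_T\le(1-\eta)Z_T-\tfrac32i+CK\log\Lambda .
\]
Lemmas \ref{lem:onecell} and \ref{lem:count}(b) give
\[
\E e^{(1-\eta)V^*}\le e^H\Lambda^{CK}\sum_{i\ge0}e^{-i/2}(1+i/K)^{CK}\le e^H\Lambda^{C'K},
\]
because $CK\log(1+i/K)\le i/4+C''K$. This proves \eqref{eq:goal}.

\emph{Part (ii) when $m=1$.} Again we may assume $K=2^d$. Now take $\eta=1/\Lambda_1$ with $\Lambda_1=8+\log(np)$. Let $\Omega$ be the event that, for each feature, the $n$ sample values are at least $(np)^{-3}$ apart. Then $\PP(\Omega^c)\le1/n$. Since $G^*$ is at most the mean square of the responses, $\Omega^c$ contributes at most $C\nu/n$ to $\E G^*$.

On $\Omega$, move each threshold into the middle third of the gap between the two neighboring sample values of its node. This leaves $V_T$ unchanged and ensures $u_c\ge(np)^{-3}/3$. Hence $D\le CK\Lambda_1$. The preceding argument, now with $\min\{m,2\}=1$, gives
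\[
\E\big[\mathbf 1_\Omega\,e^{(1-\eta)V^*}\big]\le e^H\Lambda_1^{CK}\sum_{0\le i\le CK\Lambda_1}e^{\eta i}\le e^H\Lambda_1^{C'K}.
\]
Jensen's inequality for $\mathbf 1_\Omega V^*$ and Lemma \ref{lem:lr}(a) complete the proof.\qed

\subsection*{Proof of the lower bound in Theorem \ref{thm:main}}

We use only trees that split on noisy features. After centering and scaling, $Y$ has mean zero and variance one, and $\E|Y|^3e^{2|Y|}$ is bounded along the sequence. Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^n$.

\begin{lemma}\label{lem:lindeberg}
Let $f_1,\dots,f_N\in\mathbb R^n$ be fixed unit vectors with $\|f_j\|_\infty\le b$. For $0<\lambda\le1/b$,
\[
\E\max_j\langle y,f_j\rangle\ge\E\max_j\langle\mathbf g,f_j\rangle-\frac{\log N}\lambda-C\lambda^2b\;\E|Y|^3e^{2|Y|}.
\]
\end{lemma}

\begin{proof}
The function $\Psi(x)=\lambda^{-1}\log\sum_je^{\lambda\langle x,f_j\rangle}$ exceeds $\max_j\langle x,f_j\rangle$ by an amount between $0$ and $\lambda^{-1}\log N$. Let $\mu_i(x)$ be the average of $f_{ji}^2$ with weights proportional to $e^{\lambda\langle x,f_j\rangle}$. Then $\sum_i\mu_i=1$. Also $|\partial_i^3\Psi|\le2\lambda^2b\mu_i$, because $\lambda^{-2}\partial_i^3\Psi$ is a third central moment. Changing $x_i$ by $a$ changes $\mu_i$ by a factor of at most $e^{2|a|}$.

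For $\theta\in[0,1]$, let $x^\theta$ have independent coordinates, each distributed as $Y$ with probability $\theta$ and standard Gaussian otherwise. Then $\frac d{d\theta}\E\Psi(x^\theta)$ is the sum over $i$ of the expected change in $\Psi$ when a Gaussian $i$th coordinate is replaced by a copy of $Y$.

Expand in that coordinate around zero. The terms of order at most two cancel. The remainder is at most $C\lambda^2b\,\E|Y|^3e^{2|Y|}$ times the mean of $\mu_i$ with the $i$th coordinate set to zero. That mean is at most $e^2\,\E\mu_i(x^\theta)$, since $\E e^{-2|x_i^\theta|}\ge e^{-2}$. Sum over $i$ and integrate over $\theta$.
\end{proof}

By passing to subsequences, we may assume that $K$ is constant or tends to infinity. We may also assume that $\rho\le p$ throughout or $\rho>p$ throughout. In Steps 1--3, $K$ is constant.

\emph{Step 1: a sufficient condition.} Let $L\le K$, and let $J_1,\dots,J_L$ be positive integers with $\sum_a\log J_a=H+o(\Lambda)$. Suppose that, with probability tending to one over the features, there are trees $T_j\in\cT_n(m,d)$ indexed by $j\in\prod_a[J_a]$, each with $L$ distinct split vectors $\psi_{a,j}$, such that
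\begin{equation}\label{eq:orth}
\max_{a,j}\|\psi_{a,j}\|_\infty=o(\Lambda^{-1/2}),\qquad
|\langle\psi_{a,j},\psi_{a',j'}\rangle|\le\gamma=o(1)\ \text{ unless }a=a'\text{ and }j_a=j'_a .
\end{equation}
We claim that $n\E G^*\ge2H-o(\Lambda)$.

Condition on the noisy features, which are independent of $y$. Let $N=\prod_aJ_a$; the claim is trivial if $N=1$. Put $c_a^2=\log J_a/\log N$ with $c_a\ge0$, and $f_j=\sum_ac_a\psi_{a,j}$. Each $f_j$ is a unit vector, $nG_0(T_j)\ge\langle y,f_j\rangle^2$, and
\[
\|f_j-f_{j'}\|^2+2K\gamma\ge2\sum_{a:\,j_a\ne j'_a}c_a^2 .
\]
Let $g'_j$ and $g_{a,k}$ be further independent standard Gaussians. The increments of $\langle\mathbf g,f_j\rangle+\sqrt{K\gamma}\,g'_j$ have variances at least those of $\sum_ac_ag_{a,j_a}$. By the Sudakov--Fernique inequality, the first process has the larger expected maximum. The maximum of $J$ independent standard Gaussians has mean between $\sqrt{2\log J}-C$ and $\sqrt{2\log J}$. Therefore
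\[
\E\max_j\langle\mathbf g,f_j\rangle\ge(1-\sqrt{K\gamma})\sqrt{2\log N}-O(1)=\sqrt{2H}-o(\sqrt\Lambda).
\]
Apply Lemma \ref{lem:lindeberg} with $b=o(\Lambda^{-1/2})$ and $\lambda=(\Lambda/b)^{1/3}$. Its error is $O(\Lambda^{2/3}b^{1/3})=o(\sqrt\Lambda)$, so the same lower bound holds for $y$. Jensen's inequality proves the claim.

\emph{Step 2: the case $\rho\le p$.} Here $p\to\infty$ and $H=(K-1)\log p$. Fix a shape with $K$ leaves and depth $\lceil\log_2K\rceil\le d$. Fix leaf counts in $\{\lfloor n/K\rfloor,\lceil n/K\rceil\}$ summing to $n$; these are at least $m$. Give the $K-1$ inner nodes disjoint pools of $J_a=\lfloor p/(2K)\rfloor$ noisy features. In $T_j$, node $a$ splits on the $j_a$th feature of its pool so as to produce the prescribed counts. Then $\|\psi_{a,j}\|_\infty^2=O(1/n)=o(1/\Lambda)$.

Take a pair as in \eqref{eq:orth}, ordered so that $a$ is not a strict ancestor of $a'$. The feature used at $a$ in $T_j$ affects neither the sample set of that node nor $\psi_{a',j'}$. Given all other features, the left child of $a$ is thus a uniformly random subset of its parent. By Hoeffding's inequality for sampling without replacement, the inner product is centered and sub-Gaussian with variance proxy $O(1/n)$. There are $e^{O(\Lambda)}$ pairs and $\Lambda=o(n)$, so a union bound gives \eqref{eq:orth}.

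\emph{Step 3: the case $\rho>p$.} Here $\rho\to\infty$, so $K=2^d$ and $H=\frac K2\log p+(\frac K2-1)\log\rho$. Put $m'=m\Lambda^2$ and $w=2K^dm'/n$. Since $\Lambda\le8+2\log\rho$, we have $w\to0$.

Number the inner nodes of the complete tree $1,\dots,K-1$ from left to right, each node coming after its left subtree and before its right subtree. The odd nodes form the last level. For each even $i\le K$, make the following choices.
\begin{itemize}
\item Choose a noisy feature $k_i$.
\item If $i<K$, choose $z_i=i/K+aw$ with an integer $1\le a\le1/(2Kw)$, and split node $i$ on $k_i$ at $z_i$. Put $z_K=1$ and $z_0=0$.
\item Split node $i-1$ on the same feature $k_i$ at $z_i-w$.
\end{itemize}
The logarithms of the numbers of options for these $K/2$ indices sum to $H+O(\log\Lambda)$.

The thresholds increase from left to right, so every side of node $i-1$ contains $(z_{i-2},z_i]$. Also $z_i-w-z_{i-2}\ge1/K$ once $w\le1/(2K)$. Hence the left child of node $i-1$ has probability at least $K^{-d}$. Its right child, which we call a slab, lies in $\{z_i-w<x_{k_i}\le z_i\}$ and has probability between $wK^{-d}$ and $w$. Two slabs with different triples $(i,k_i,z_i)$ are either disjoint or thin in two different features. Their intersection has probability at most $w^2$.

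There are $e^{O(\Lambda)}$ sets of these kinds, while $m'\ge\Lambda^2$ and $nw^2=o(m')$. By Chernoff's inequality and a union bound, with probability tending to one:
\begin{itemize}
\item every slab holds between $m'$ and $2nw$ samples;
\item every sibling of a slab holds at least $nK^{-d}/2$ samples;
\item every such intersection holds $o(m')$ samples, uniformly.
\end{itemize}
On this event all the trees belong to $\cT_n(m,d)$. The split vector of node $i-1$ has entries at most $m'^{-1/2}$ in absolute value. Up to sign, it is within $o(1)$ in Euclidean norm of the normalized indicator of its slab. These $K/2$ vectors therefore satisfy \eqref{eq:orth}.

\emph{Step 4: the case $K\to\infty$.} Fix $K_0=2^{d_0}$ with $d_0\ge1$, and put $J=\lfloor K/K_0\rfloor$. Using the ranks of one noisy feature, divide the sample into $J$ consecutive blocks of sizes $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. This takes at most $d-d_0$ levels, and each block holds at least $K_0m$ samples.

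Within a block, the responses are i.i.d. The ranks of the noisy features are independent uniform permutations, independent of the responses. The largest value of $G_0$ over trees on noisy features depends only on these ranks and responses. So Steps 1--3 apply to each block, with depth $d_0$, with $K_0$ leaves, and with $(1+o(1))\rho$ in place of $\rho$. Adding the contributions of the blocks,
\[
n\E G^*\ge2J\Big\{(K_0-1)\log p+\Big(\frac{K_0}2-1\Big)\log_+\frac\rho p-o(\Lambda)\Big\}\ge2H-\frac{CK\Lambda}{K_0}-o(K\Lambda).
\]
Since $K_0$ is arbitrary, part (iii) follows.\qed

\end{document}
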